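# Sanitization and the Size of a Concept Class: A Sauer Lemma for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many concepts a class can contain if it has an $(\epsilon,\delta)$-differentially private sanitizer for databases of size $m$. Over the domain $\{0,1\}^d$ and at constant accuracy, the answer is
$$\exp\Big(\Theta\Big(\epsilon m\Big(\frac{d}{\log(1/\delta)}+\log d\Big)\Big)\Big)$$
whenever $d\ge\log^2m$ and $2^{-c\epsilon m}\le\delta\le m^{-2}$, for a small constant $c$. The bound that follows from the VC dimension is $\exp(O(\epsilon md))$.

One direction of this result is a sample complexity lower bound that holds for every class. In particular, sanitizing a class $C$ with pure privacy, or with $\delta$ of order $1/(m2^d)$, requires $\Omega(\log|C|/\log\log|C|)$ entries. For pure privacy, the general bounds known before give about $\sqrt{\log|C|}$. The proof is a reconstruction attack guided by the standard monomials of the class. The other direction uses a new sanitizer for a class of algebraic curves.

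## 1 Introduction

A sanitizer publishes approximate answers to a whole class of counting queries while protecting the individuals in the database. We study what the existence of a sanitizer implies about the number of queries in the class.

**Sanitization.** Blum, Ligett and Roth [BLR13] showed that every class $C$ over a domain $X$ can be sanitized with pure privacy from $O(\mathrm{VC}(C)\log|X|)$ entries. (In this informal discussion the accuracy and $\epsilon$ are constants.) Beimel, Nissim and Stemmer [BNS14] showed that approximate privacy can be far cheaper. They sanitize the $2^d$ point functions over $\{0,1\}^d$ with a database whose size does not depend on $d$. The same holds for the class $k\text{-}\mathtt{POINT}_d$ of all $k$-element sets, which has about $2^{kd}$ members.

**Known lower bounds.** Two lower bounds for pure privacy are proved in [BNS14]. The first applies to every class and reads $\Omega(\mathrm{VC}(C)+\log X_C)$, where $X_C$ is the number of domain points that $C$ can tell apart. The second is $\Omega(kd)$ for $k\text{-}\mathtt{POINT}_d$, and is obtained through a reduction from proper learning. For $k=d$ the second bound is the square of the first. Still, [BNS14] shows that the first bound is essentially the best one expressible in $\mathrm{VC}(C)$ and $X_C$.

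**The size of the class.** The quantity $kd$ is also, roughly, the logarithm of the number of concepts in $k\text{-}\mathtt{POINT}_d$. This suggests the following question.

> *Is a class hard to sanitize merely because it is large? How large can a class be if it can be sanitized from $m$ entries?*

Size alone does not make a class hard to *learn*: point functions are learnable with pure privacy from $O(1)$ examples [BBKN14]. For sanitization, the bound $\mathrm{VC}(C)=O(m)$ and Sauer's lemma give $\log|C|=O(m\log|X|)$. With pure privacy, the general bound of [BNS14] turns this into $\log|C|=O(m^2)$. We are not aware of better general bounds.

### 1.1 Our Contributions

**A lower bound for every class.** Let $\Pi_C(n)$ be the largest number of labelings that $C$ induces on $n$ points.

**Theorem 1.1.** *There is an absolute constant $K$ for which the following holds. Let $\alpha\le\frac14$ and $\epsilon\le1$, suppose that $C$ has an $(\alpha,\frac12,\epsilon,\delta,m)$-sanitizer, and let $M=\lceil2\alpha\epsilon m\rceil$. Then for every $n$ and every real $1\le\ell\le\ln\frac1{11m\delta}$,*
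$$\Pi_C(n)\le n^{M/\ell}\,(K\ell)^M .$$

Sauer's lemma gives $n^{O(M)}$ here. Theorem 1.1 divides the exponent by about $\log(1/\delta)$.

**The largest sanitizable class.** Both factors in Theorem 1.1 are needed, so the question has a tight answer.

**Theorem 1.2.** *For every $0<\alpha\le\frac14$ there is $c_\alpha>0$ for which the following holds. Let $m$ be sufficiently large, $\epsilon\le1$, $d\ge\log^2m$, and $2^{-c_\alpha\epsilon m}\le\delta\le m^{-2}$. The largest class $C$ over $\{0,1\}^d$ that has an $(\alpha,\frac12,\epsilon,\delta,m)$-sanitizer satisfies*
$$\log|C|=\Theta_\alpha\Big(\epsilon m\Big(\frac d{\log(1/\delta)}+\log d\Big)\Big).$$

The first term is attained by $k\text{-}\mathtt{POINT}_d$. This class is therefore extremal as long as $\log(1/\delta)\le d/\log d$. For smaller $\delta$ it is overtaken by a class of curves whose $j$-th coordinate has degree proportional to $1/j$.

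**Tools.** The proofs rest on two facts.

- **A matching lemma for standard monomials.** Each class determines $|C|$ subsets of the domain, its standard sets. Take any family of standard sets of equal size that a single sanitized output describes accurately. We show that one point can be deleted from each set in such a way that the remainders are all distinct. The output therefore reveals the deleted point.
- **Summaries with few nearby values.** Suppose that a deterministic summary of the database takes few values on every Hamming ball of a suitable radius. Then it can be approximated privately, however many values it takes in total. We construct such a summary for curves by list decoding.

**Implications for sanitization.** Section 5 derives the following lower bounds on $M=\lceil2\alpha\epsilon m\rceil$, for $\delta\le m^{-2}$.

- If $\delta\le1/(11m|X|)$, and in particular with pure privacy, then $M=\Omega(\log|C|/\log(2\,\mathrm{VC}(C)))$. For $\delta$ polynomially small in $|X|$, the denominator cannot be improved.
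- If $\log|C|=\Theta(\mathrm{VC}(C)\log|X|)$, then $M=\Omega(\mathrm{VC}(C)\cdot\min\{\log|X|,\log(1/\delta)\})$. So at constant accuracy the pure sanitizer of [BLR13] is optimal for *every* such class. The class $k\text{-}\mathtt{POINT}_d$ is one example.
- For every class, $M=\Omega(\mathrm{dens}(C)\log(1/\delta))$, where $\mathrm{dens}(C)$ is the VC density.

**Implications for proper learning.** The reduction of [BNS14] turns a pure sanitizer into a proper learner whose error is comparable to that of the sanitizer. We show that a sanitizer with error $\frac14$ and $\delta\le1/(11m|X|)$ already implies a *pure* proper learner with *arbitrarily small* error.

### 1.2 Open Questions

Our bounds are not tight when $\delta=0$. In that case the largest possible $\log|C|$ at constant accuracy lies between $\Omega(\epsilon m)$ and $O(\epsilon m\log(\epsilon m))$. We do not know whether every pure sanitizer needs $\Omega(\log|C|/\epsilon)$ entries.

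By Section 4, a proof could not extend to $\delta=2^{-c\epsilon m}$ for small $c$. It would also have to use that concepts are Boolean. Indeed, the recent counterexample to the duality of metric entropy [OAI26] gives families $C$ of pairwise separated $[0,1]$-valued queries whose answer vectors have a net of size $|C|^{o(1)}$.

Our sanitizer for curves is not computationally efficient, and we do not know whether it can be made so.

### 1.3 Other Related Work

Lower bounds for query release have been proved by reconstruction [DN03, BLR13], packing [HT10, BBKN14], discrepancy [NTZ13] and fingerprinting codes [BUV14]. Each of these starts from a structure that must first be found in the class, such as a shattered set or a large packing. Sanitization from a number of entries independent of the domain is possible exactly when the Littlestone dimension is finite [ALMM19, BLM20, GGKM21]. With pure privacy this dimension is a lower bound, by [FX14] and the reduction of [BNS14]. For $k\text{-}\mathtt{POINT}_d$, however, it is at most $k$.

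Two recent papers on private learning are close to ours in method. Dharangutte and Sanyal [DS26] add up the costs of independent subproblems contained in a class. For classes such as linear subspaces, this gives bounds of the form dimension times $\log(1/\delta)$. Yu, Deng and Liu [YDL26] characterize private learning by the expansion of families of samples under small edits. Our Lemma 3.5 is an expansion argument of a similar kind. What is new is that, for sanitization, the size of the class alone supplies the expanding families.

The linear-algebraic approach to Sauer's lemma is due to Frankl and Pach [FP83] and Smolensky [Smo97]. Standard monomials of concept classes are studied in [ARS02, MR16], and Lemma 3.2 collects known facts about them. The mechanism of Section 4.1 is a truncated inverse sensitivity mechanism [MT07, AD20], and we analyze it along the lines of the choosing mechanism of [BNS14]. Lemma 4.5 bounds a list size by sampling positions, a standard idea in coding theory (see, e.g., [KRSW18]).

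## 2 Preliminaries

**Notations.** We identify a concept $c:X\to\{0,1\}$ with the set of points that it labels $1$. Concept classes are nonempty, and $\log$ is to base $2$. We write $\Pi_C(n)=\max_{|Y|\le n}|\{c\cap Y:c\in C\}|$. For a database $S\in X^m$ and a set $B\subseteq X$, let $\mu_S(B)$ be the fraction of the entries of $S$ that lie in $B$. The distance between two databases is the number of entries in which they differ. Throughout, $\alpha>0$ and $0<\epsilon\le1$.

### 2.1 Differential Privacy

**Definition 2.1 ([DMNS06, DKMMN06]).** An algorithm $A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[A(S)\in F]\le e^\epsilon\Pr[A(S')\in F]+\delta$ for all $S,S'\in X^m$ at distance $1$ and all events $F$. The case $\delta=0$ is called *pure* privacy.

Applying the definition repeatedly shows that databases at distance at most $g$ satisfy
$$\Pr[A(S)\in F]\le e^{g\epsilon}\big(\Pr[A(S')\in F]+g\delta\big).\tag{1}$$

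### 2.2 Sanitization

**Definition 2.2 ([BLR13, BNS14]).** A function $E:C\to[0,1]$ is *$\alpha$-close* to $S$ if $|E(c)-\mu_S(c)|\le\alpha$ for all $c\in C$. An *$(\alpha,\beta,\epsilon,\delta,m)$-sanitizer* for $C$ is an $(\epsilon,\delta)$-differentially private algorithm whose output, on every $S\in X^m$, is $\alpha$-close to $S$ with probability at least $1-\beta$.

These are the improper sanitizers of [BNS14], so our lower bounds also cover sanitizers that output a database. Our sanitizers can be made to output a database by searching for one that agrees with $E$, which doubles $\alpha$.

We use two known algorithms.

**Theorem 2.3 (Private histograms [KKMN09]; see [Vad17]).** *For $0<\delta<1/m$ there is an $(\epsilon,\delta)$-differentially private algorithm that, given $S\in X^m$, with probability at least $\frac12$ estimates the multiplicities in $S$ of all points of $X$ to within $O(\log(1/\delta)/\epsilon)$.*

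**Theorem 2.4 ([KLNRS11]; see [BBKN14]).** *Every finite class $C$ has a proper, pure $\epsilon$-private PAC learner with error $\alpha$ and failure probability $\beta$ that uses $O((\log|C|+\log\frac1\beta)/(\alpha\epsilon))$ examples.*

## 3 A Lower Bound for Every Concept Class

A sanitizer for a class also sanitizes its restriction to any finite set of points. Until the statement of Theorem 3.6 we therefore let $C$ be a class over $Y=\{1,\dots,n\}$.

### 3.1 Towards the Lower Bound

Consider first the class $k\text{-}\mathtt{POINT}_d$. Encode a set $T$ of $k$ points as a database in which each point of $T$ appears about $2\alpha m/k$ times. An accurate output reveals some point of $T$ to an observer who knows the others. By (1), this is impossible if the observer has many more than $e^{2\alpha\epsilon m/k}$ candidates for the missing point. Since only one point is replaced, the argument tolerates a much larger $\delta$ than a packing argument does.

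A general class has no evident product structure, so we must choose the sets $T$ with care. We need as many sets as there are concepts, and we need each of them to reveal a point. Standard monomials provide both properties.

### 3.2 Standard Sets

For $T\subseteq Y$ define $\chi_T:C\to\mathbb R$ by $\chi_T(c)=\prod_{x\in T}c(x)$. Write $U\prec T$ if $|U|<|T|$, or if $|U|=|T|$ and $\sum_{x\in U}2^x<\sum_{x\in T}2^x$.

**Definition 3.1.** A set $T\subseteq Y$ is *standard* if $\chi_T$ is not in the linear span of $\{\chi_U:U\prec T\}$.

**Lemma 3.2.**

1. *The functions $\chi_T$ with $T$ standard form a basis of $\mathbb R^C$. In particular, there are $|C|$ standard sets.*
2. *Every subset of a standard set is standard.*
3. *Every standard set has at most $\mathrm{VC}(C)$ elements.*

*Proof.* Every function on $C\subseteq\{0,1\}^n$ is the restriction of a multilinear polynomial, so the functions $\chi_T$ span $\mathbb R^C$. The standard sets are the basis chosen greedily along $\prec$. This proves item 1.

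For item 2, let $R\subseteq T$ and suppose that $\chi_R=\sum_{U\prec R}a_U\chi_U$. Multiplying by $\chi_{T\setminus R}$ gives $\chi_T=\sum_{U\prec R}a_U\chi_{U\cup(T\setminus R)}$. If $U\cup(T\setminus R)$ is not smaller than $T$, then $|U|=|R|$ and $U$ is disjoint from $T\setminus R$. In either case $U\cup(T\setminus R)\prec T$, so $T$ is not standard.

For item 3, suppose that $T$ is not shattered, and let $P\subseteq T$ differ from $c\cap T$ for every $c\in C$. Then $\prod_{x\in P}c(x)\prod_{x\in T\setminus P}(1-c(x))$ vanishes on $C$. Expanding the product expresses $\chi_T$ through proper subsets of $T$. ∎

For a family $\mathcal F$ of $k$-element sets, let $\partial\mathcal F$ be the family of $(k-1)$-element sets contained in some member of $\mathcal F$.

**Definition 3.3.** A concept $c$ *splits* $\mathcal F$ if there are $T,T'\in\mathcal F$ with $T\subseteq c$ and $T'\cap c=\emptyset$.

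**Lemma 3.4.** *Let $k\ge1$, and let $\mathcal F$ be a family of standard $k$-element sets that no concept of $C$ splits. Then there is an injection $\rho:\mathcal F\to\partial\mathcal F$ with $\rho(T)\subset T$ for every $T\in\mathcal F$.*

*Proof.* The hypothesis passes to subfamilies. By Hall's theorem it therefore suffices to prove that $|\mathcal F|\le|\partial\mathcal F|$.

Suppose that $|\mathcal F|>|\partial\mathcal F|$. The linear system
$$\sum_{T\in\mathcal F:\,T\supset R}\lambda_T=0\qquad(R\in\partial\mathcal F)$$
has more unknowns than equations, so it has a nonzero real solution $\lambda$. For every $B\subseteq Y$ with $|B|<k$,
$$\sum_{T\supseteq B}\lambda_T=\frac1{k-|B|}\sum_{R\in\partial\mathcal F:\,R\supseteq B}\ \sum_{T\supset R}\lambda_T=0 .$$
Hence, for every $c\in C$,
$$\sum_{T\in\mathcal F}\lambda_T\prod_{x\in T}(1-c(x))=\sum_{B}(-1)^{|B|}\chi_B(c)\sum_{T\supseteq B}\lambda_T=(-1)^k\sum_{T\in\mathcal F}\lambda_T\chi_T(c).$$
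If $c$ contains no member of $\mathcal F$, then every term on the right is zero. Otherwise $c$ intersects every member of $\mathcal F$, because it does not split $\mathcal F$. Then every term on the left is zero. So $\sum_T\lambda_T\chi_T$ vanishes on all of $C$, contradicting item 1 of Lemma 3.2. ∎

### 3.3 A Reconstruction Attack

**Lemma 3.5.** *Let $\alpha\le\frac14$, let $A$ be an $(\alpha,\frac12,\epsilon,\delta,m)$-sanitizer for $C$, and let $M=\lceil2\alpha\epsilon m\rceil$. Let $1\le k\le M$ satisfy $11m\delta\,e^{M/k}\le1$. Then every family $\mathcal G$ of standard $k$-element sets satisfies*
$$|\mathcal G|\le11\,e^{M/k}\,|\partial\mathcal G| .$$

*Proof.* Shuffling the input of $A$ preserves both privacy and accuracy, so we may treat databases as multisets. Let $g=\lfloor2\alpha m/k\rfloor+1$. Since $gk\le2\alpha m+M<m+1$, we have
$$2\alpha m<gk\le m\qquad\text{and}\qquad g\epsilon\le M/k+1.$$
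Fix $x_0\in Y$. For $T\subseteq Y$ with $|T|\le k$, let $S_T$ consist of $g$ copies of each point of $T$ and $m-g|T|$ further copies of $x_0$.

For a possible output $E$, let $\mathcal F_E$ be the family of sets $T\in\mathcal G$ such that $E$ is $\alpha$-close to $S_T$. No concept splits $\mathcal F_E$. Indeed, if $T,T'\in\mathcal G$ satisfy $T\subseteq c$ and $T'\cap c=\emptyset$, then
$$\mu_{S_T}(c)-\mu_{S_{T'}}(c)=gk/m>2\alpha,$$
so $E$ cannot be $\alpha$-close to both databases. Let $\rho_E$ be an injection given by Lemma 3.4, chosen as a function of $\mathcal F_E$.

For $T\in\mathcal G$ and $R\subset T$ with $|R|=k-1$, define the event
$$F_{T,R}=\{E:\ T\in\mathcal F_E\text{ and }\rho_E(T)=R\}.$$
For a fixed $T$, the union of these $k$ events is the event that the output is $\alpha$-close to $S_T$. For a fixed $R$, the events are pairwise disjoint, because $\rho_E$ is injective. The databases $S_T$ and $S_R$ are at distance at most $g$. By the accuracy of $A$ and by (1),
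$$\begin{aligned}
\frac{|\mathcal G|}2&\le\sum_{T,R}\Pr[A(S_T)\in F_{T,R}]\\
&\le e^{g\epsilon}\Big(\sum_{R\in\partial\mathcal G}\ \sum_{T\supset R}\Pr[A(S_R)\in F_{T,R}]+k|\mathcal G|\,g\delta\Big)\\
&\le e^{g\epsilon}|\partial\mathcal G|+e^{g\epsilon}m\delta\,|\mathcal G| .
\end{aligned}$$
Our assumption gives $e^{g\epsilon}m\delta\le e/11<\frac14$. Hence $|\mathcal G|\le4e^{g\epsilon}|\partial\mathcal G|\le11e^{M/k}|\partial\mathcal G|$. ∎

### 3.4 Bounding the Growth Function

We now multiply these inequalities over all sizes $k$. The resulting theorem implies Theorem 1.1, because its parameter $\kappa$ is at most $\ell$.

**Theorem 3.6.** *Let $C$ be a class over any domain, with $\mathrm{VC}(C)\le v\le\infty$. Suppose that $C$ has an $(\alpha,\frac12,\epsilon,\delta,m)$-sanitizer with $\alpha\le\frac14$, and let $\ell\ge1$ satisfy $11m\delta e^\ell\le1$. Put*
$$M=\lceil2\alpha\epsilon m\rceil,\qquad j=\lfloor M/\ell\rfloor,\qquad \kappa=\max\Big\{1,\frac{\min\{v,M\}}{j+1}\Big\},\qquad K=e^{35}.$$
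*Then $\Pi_C(n)\le n^j(K\kappa)^M$ for every $n\ge1$.*

*Proof.* Restrict $C$ to a nonempty set $Y$ of at most $n$ points, and let $f_k$ be the number of standard sets of size $k$. By Lemma 3.2 we need to bound $\sum_kf_k$.

*Sets of size at most $M$.* For $k\le j$ we have $f_k\le n^j$. For $j<k\le M$ we have $M/k<\ell$, so Lemma 3.5 applies. Together with item 2 of Lemma 3.2, it gives $f_k\le11e^{M/k}f_{k-1}$. Moreover, $f_k=0$ for $k>v$, and
$$\sum_{j<k\le\min\{v,M\}}\frac1k\le1+\ln\kappa .$$
Therefore $f_k\le\Phi$ for all $k\le M$, where $\Phi=n^j(11e\kappa)^M$.

*Sets of size $k>M$.* For $U\subseteq Y$ with $|U|=k-M$, let
$$\mathcal G_U=\{T\subseteq Y\setminus U:\ |T|=M\text{ and }T\cup U\text{ is standard}\}.$$
The members of $\mathcal G_U$ are standard. Since $\ell\ge1$, Lemma 3.5 applies to sets of size $M$ and gives $|\mathcal G_U|\le30|\partial\mathcal G_U|$. For every $R\in\partial\mathcal G_U$, the set $R\cup U$ is standard and has size $k-1$. Summing over $U$, we get
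$$\binom kMf_k\le30\binom{k-1}{M-1}f_{k-1},\qquad\text{that is,}\qquad f_k\le\frac{30M}k\,f_{k-1}.$$
It follows that $f_{M+i}\le\Phi\cdot(30M)^i/i!$ for all $i\ge0$.

Adding the two ranges gives $\sum_kf_k\le(M+e^{30M})\Phi\le e^{31M}\Phi\le n^j(K\kappa)^M$. ∎

## 4 Sanitizing a Large Concept Class

The factor $\kappa^M$ in Theorem 3.6 comes from a harmonic sum. To show that it is necessary, we need a class in which the $k$-th point of a concept carries about $M/k$ new bits, for a wide range of $k$. We also need a sanitizer whose cost does not add up over the scales of $k$. We begin with a general mechanism.

### 4.1 Choosing a Nearby Summary

Let $X$ be finite, and let $\sigma$ be any function on $X^m$. We call $\sigma(S)$ the summary of $S$.

**Definition 4.1.** For an integer $t\ge0$, the function $\sigma$ is *$(t,N)$-local* if, for every $S$, it takes at most $N$ values on the databases within distance $t$ of $S$.

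> **Algorithm NearbySummary**
>
> **Input:** a database $S$, a function $\sigma$, and parameters $t,\epsilon$.
>
> 1. For each $y$ in the image of $\sigma$, let $\Delta(S,y)$ be the distance from $S$ to the nearest database whose summary is $y$.
> 2. Let $W_S(y)=e^{-\epsilon\Delta(S,y)/2}$ if $\Delta(S,y)\le t$, and let $W_S(y)=0$ otherwise.
> 3. Output $y$ with probability proportional to $W_S(y)$.

The output is always the summary of a database within distance $t$ of $S$.

**Lemma 4.2.** *If $\sigma$ is $(t,N)$-local, then NearbySummary is $(\epsilon,3Ne^{-\epsilon t/2})$-differentially private.*

*Proof.* Let $\zeta=Ne^{-\epsilon t/2}$, and let $S,S'$ be at distance $1$. Then $|\Delta(S,y)-\Delta(S',y)|\le1$ for all $y$. So $W_S(y)\le e^{\epsilon/2}W_{S'}(y)$, unless $\Delta(S,y)=t$ and $\Delta(S',y)=t+1$. These exceptions have total $W_S$-weight at most $\zeta$. Hence every set $F$ of outputs satisfies
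$$W_S(F)\le e^{\epsilon/2}W_{S'}(F)+\zeta,$$
and the same holds with $S$ and $S'$ exchanged.

Let $Z_S$ be the total weight under $W_S$. We have $Z_S\ge W_S(\sigma(S))=1$, and so $Z_{S'}/Z_S\le e^{\epsilon/2}+\zeta$. Therefore
$$\frac{W_S(F)}{Z_S}\le e^{\epsilon/2}\big(e^{\epsilon/2}+\zeta\big)\frac{W_{S'}(F)}{Z_{S'}}+\zeta\le e^\epsilon\,\frac{W_{S'}(F)}{Z_{S'}}+3\zeta .\qquad∎$$

### 4.2 An $(\epsilon,\delta)$-Private Sanitizer for $\mathtt{CURVE}_{q,D}$

**Definition 4.3.** Let $q\ge2$ be a power of $2$, let $1\le D\le q$, and let $X$ be a finite set containing $\mathbb F_q^{D+1}$. The class $\mathtt{CURVE}_{q,D}$ consists of the sets
$$\{(i,p_1(i),\dots,p_D(i)):i\in\mathbb F_q\},$$
where each $p_j$ is a polynomial over $\mathbb F_q$ of degree less than $\lfloor q/j\rfloor$.

Each concept has $q$ points, and the points $(i,0,\dots,0)$ are shattered by varying $p_1$. So the VC dimension is $q$. Distinct tuples of polynomials give distinct concepts, and therefore
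$$\log|\mathtt{CURVE}_{q,D}|=\log q\sum_{j\le D}\lfloor q/j\rfloor\ \ge\ \tfrac12\,q\log q\cdot\ln(D+1).\tag{2}$$

The following algorithm computes our summary. It is not private, and it breaks ties by a fixed rule. Let $\alpha\le1$, $\eta=\alpha/5$ and $\gamma=\eta^2$.

> **Algorithm SummarizeCurves**
>
> **Input:** a database $S\in X^m$.
>
> 1. Select concepts $c_1,c_2,\dots$ one at a time, each satisfying $\mu_S\big(c_a\setminus(c_1\cup\dots\cup c_{a-1})\big)>\eta$, until no such concept remains. Let $h$ be the number selected.
> 2. For each $a\le h$, let $P_a\subseteq c_a$ be a set of smallest cardinality with $\mu_S(c_a\setminus P_a)\le2\gamma$.
> 3. For $x\in P_1\cup\dots\cup P_h$, let $w(x)$ be $\mu_S(\{x\})$ rounded down to a multiple of $\gamma/q$. For all other $x$, let $w(x)=0$.
> 4. Output $\sigma(S)=w$.

Step 1 accounts for disjoint sets of mass greater than $\eta$, so $h\le1/\eta$. We write $w(c)=\sum_{x\in c}w(x)$.

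**Claim 4.4.** *Every concept $c$ satisfies $0\le\mu_S(c)-w(c)\le4\eta$.*

*Proof.* The first inequality is clear. By the stopping rule, the part of $c$ outside $c_1\cup\dots\cup c_h$ has mass at most $\eta$. Step 2 discards mass at most $2\gamma h\le2\eta$. Rounding loses at most $\gamma/q$ on each of the $q$ points of $c$, and $\gamma\le\eta$. ∎

We next show that the summary is local. If $P_a$ has $u$ points, then the database is spread over many points of $c_a$. This nearly determines the polynomials of degree below $u$, even after some entries are changed. Only about $q/u$ polynomials remain, and we need their values at only $u$ points. The cost is thus about $q$ field elements, whatever the value of $u$.

**Lemma 4.5.** *The function $\sigma$ is $(t,N)$-local for $t=\lfloor\gamma m\rfloor$ and $N=(2q/\gamma)^{2q/\eta}$.*

*Proof.* Fix $S$. For $1\le u\le q$, call a concept $c$ *$u$-spread* if $\mu_S(c\setminus B)>\gamma$ for every set $B$ of fewer than $u$ points.

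Consider an execution on a database $S'$ within distance $t$ of $S$, and suppose that $|P_a|=u\ge1$. By the minimality of $P_a$, we have $\mu_{S'}(c_a\setminus B)>2\gamma$ whenever $|B|<u$. Since $\mu_S$ and $\mu_{S'}$ differ by at most $\gamma$ on every set, $c_a$ is $u$-spread.

Fix $u$, and call an index $j$ *low* if $\lfloor q/j\rfloor\le u$. Draw $u$ independent points from $\mu_S$, and let $H_c$ be the event that they are $u$ distinct points of $c$. If $c$ is $u$-spread then $\Pr[H_c]>\gamma^u$, since each draw gives a new point of $c$ with probability greater than $\gamma$.

Distinct points of a concept have distinct first coordinates. So if $H_c$ and $H_{c'}$ both occur, then the polynomials of $c$ and $c'$ agree at $u$ arguments, and those with low indices are equal. Concepts with different tuples $(p_j)_{j\text{ low}}$ thus have disjoint events. It follows that at most $\gamma^{-u}$ such tuples occur among the $u$-spread concepts.

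We can now count the sets $P_a$ that arise, over all $S'$ within distance $t$ of $S$. Such a set is determined by the following data.

- Its set of first coordinates, which also determines $u$. There are at most $2^q$ choices. If this set is empty, nothing more is needed.
- The polynomials of $c_a$ with low indices. There are at most $\gamma^{-q}$ choices.
- The remaining coordinates of its $u$ points. An index that is not low satisfies $j<q/u$. So these are at most $q$ field elements, and there are at most $q^q$ choices.

Hence there are at most $(2q/\gamma)^q$ possibilities for $P_a$. Given $P_a$, there are at most $(q/\gamma+1)^q\le(2q/\gamma)^q$ possibilities for the values of $w$ on it. After padding with empty sets, $w$ is determined by $\lfloor1/\eta\rfloor$ such weighted sets. ∎

**Theorem 4.6.** *Let $0<\delta<1$. The class $\mathtt{CURVE}_{q,D}$ has an $(\alpha,0,\epsilon,\delta,m)$-sanitizer for every $m\ge m_0$, where*
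$$m_0=O\Big(\frac1{\alpha^2\epsilon}\Big(\frac q\alpha\log\frac q\alpha+\log\frac1\delta\Big)\Big)$$
*does not depend on $D$.*

*Proof.* Take $t$ and $N$ from Lemma 4.5, and let $m_0=\frac1\gamma\big(1+\frac2\epsilon\ln\frac{3N}\delta\big)$. Run NearbySummary to obtain $w$, and output the function $E(c)=w(c)$.

For $m\ge m_0$ we have $3Ne^{-\epsilon t/2}\le\delta$, so privacy follows from Lemma 4.2. For utility, note that $w=\sigma(S')$ for some $S'$ within distance $\gamma m$ of $S$. By Claim 4.4, the error on every concept is at most $4\eta+\gamma\le\alpha$. ∎

### 4.3 The Largest Sanitizable Class

*Proof of Theorem 1.2.* Let $s=\epsilon m$ and $L=\log(1/\delta)$, and let $c_\alpha\le1$ be sufficiently small. By assumption $2\log m\le L\le c_\alpha s$, so $s$, $L$ and $d$ are all large when $m$ is.

*No class is larger.* Since $m\le\delta^{-1/2}$, we have $\ln\frac1{11m\delta}\ge\frac12\ln\frac1\delta-\ln11\ge L/4$. Apply Theorem 1.1 with $n=2^d$ and $\ell=\min\{d,L/4\}$. As $M\le s$, we get
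$$\log|C|\le s\big(1+4d/L+\log(Kd)\big).$$

*The first term is attained.* A query in $k\text{-}\mathtt{POINT}_d$ is a sum of $k$ multiplicities. By Theorem 2.3, this class can be sanitized for some integer $k=\Theta_\alpha(s/L)$ with $1\le k\le m$. Its size satisfies
$$\log\binom{2^d}k\ge k(d-\log m)\ge kd/2=\Omega_\alpha(sd/L).$$

*The second term is attained.* If $d\ge L^2$ then $d/L\ge\sqrt d$, and the first term dominates. So assume that $d<L^2\le s^2$. Let $q$ be the largest power of $2$ with $q\log q\le c_\alpha s$, and let $D=\lfloor d^{1/3}\rfloor$. Then $q\log q=\Theta_\alpha(s)$ and $D\le s^{2/3}\le q\le m$. Also
$$(D+1)\log q\le(d^{1/3}+1)\sqrt d\le d,$$
so $\mathbb F_q^{D+1}$ can be identified with a subset of $\{0,1\}^d$.

Theorem 4.6 requires $O_\alpha((q\log q+L)/\epsilon)$ entries. Since $q\log q+L\le2c_\alpha s$, this is at most $m$ when $c_\alpha$ is small. Finally, (2) gives $\log|\mathtt{CURVE}_{q,D}|=\Omega_\alpha(s\log d)$. ∎

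## 5 Consequences for Sanitization and Proper Learning

In this section $C$ is a class over $X$ with $\mathrm{VC}(C)\le v$, where $1\le v<\infty$ and $|X|\ge3$. We assume that $C$ has an $(\alpha,\frac12,\epsilon,\delta,m)$-sanitizer with $\alpha\le\frac14$ and $\delta\le1/(30m)$. We write
$$M=\lceil2\alpha\epsilon m\rceil\qquad\text{and}\qquad\ell_0=\ln\frac1{11m\delta}\in[1,\infty].$$
When $M\ge2$ we have $m\ge M/(4\alpha\epsilon)$, so lower bounds on $M$ are lower bounds on the database size.

### 5.1 Lower Bounds on the Database Size

**Corollary 5.1.** *If $\delta=0$, or if $X$ is finite and $\delta\le1/(11m|X|)$, then $|C|\le(eKv)^M$. That is, $M=\Omega(\log|C|/\log(2v))$.*

*Proof.* In Theorem 3.6 we always have $\kappa\le v$. If $\delta=0$, take $\ell>M$. Then $j=0$, and the bound holds on every finite subset of $X$. In the second case take $\ell=\ln|X|$, so that $|X|^j\le e^M$. ∎

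**Remark 5.2.** In the second case the denominator $\log(2v)$ is optimal. Let $C=\mathtt{CURVE}_{q,q}$ over $X=\mathbb F_q^{q+1}$, fix $\alpha$ and $\epsilon$, and let $\delta=|X|^{-b}$ for any constant $b\ge2$. Then $v=q$ and $\log|C|=\Theta(q\log^2q)$, while $m=O(q\log q)$ suffices by Theorem 4.6.

The denominator disappears when Sauer's lemma is tight up to a constant factor in the exponent.

**Corollary 5.3.** *Let $\theta>0$. If $X$ is finite and $|C|\ge|X|^{\theta v}$, then $M=\Omega_\theta(v\cdot\min\{\ln|X|,\ell_0\})$.*

*Proof.* Let $\ell=\min\{\ln|X|,\ell_0\}$ and $\tau=v\ell/M$. We must show that $\tau=O_\theta(1)$, so assume that $\tau\ge1$. Then $\kappa\le\tau$, and Theorem 3.6 gives
$$\theta v\ln|X|\le\frac M\ell\ln|X|+M\ln(K\tau)\le\frac{v\ln|X|}\tau\big(1+\ln(K\tau)\big).$$
Thus $\theta\tau\le1+\ln(K\tau)$, which bounds $\tau$ in terms of $\theta$. ∎

**Example 5.4.** If $2^d\ge k^{1.1}$, then $k\text{-}\mathtt{POINT}_d$ satisfies the hypothesis with $v=k$ and $\theta=\frac1{11}$. Hence $M=\Omega(k\min\{d,\ell_0\})$. This extends the $\Omega(kd/\epsilon)$ bound of [BNS14] for this class to $\delta>0$, and adds the factor $1/\alpha$.

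Over an infinite domain, the VC density of $C$ is $\mathrm{dens}(C)=\limsup_n\frac{\log\Pi_C(n)}{\log n}$.

**Corollary 5.5.** *If $\delta>0$, then $M\ge\lceil\mathrm{dens}(C)\rceil\cdot\ln\frac1{11m\delta}$.*

*Proof.* Theorem 3.6 with $\ell=\ell_0$ gives $\mathrm{dens}(C)\le\lfloor M/\ell_0\rfloor$. ∎

### 5.2 Weak Sanitization Implies Pure Proper Learning

**Theorem 5.6.** *Let $X$ be finite, and suppose that $C$ has a $(\frac14,\frac12,\epsilon,\delta,m)$-sanitizer with $\epsilon m\ge1$ and $\delta\le1/(11m|X|)$. Then for all $\alpha',\beta'\in(0,1)$, the class $C$ has a proper, pure $\epsilon$-private PAC learner with error $\alpha'$, failure probability $\beta'$, and sample complexity*
$$O\Big(\frac{m\log(2v)}{\alpha'}+\frac{\log(1/\beta')}{\alpha'\epsilon}\Big).$$

*Proof.* Corollary 5.1 gives $\log|C|=O(\epsilon m\log(2v))$. Now apply Theorem 2.4. ∎
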